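\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gG}{\gamma_G}
\newcommand{\gF}{\gamma_{F^*}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Generalized primal--dual proximal splitting without the three-point condition: global convergence and sharp local step lengths}
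\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clason, Mazurenko, and Valkonen extended the Chambolle--Pock method to saddle-point problems with a non-convex-concave coupling term. They studied its local convergence under a three-point condition involving mixed second derivatives. We analyze the same method under a strictly weaker first-order condition, for couplings that only have a Lipschitz gradient. The new condition does not limit the size of the neighborhood, and it holds for all convex--concave problems. For these we obtain global weak convergence in Hilbert spaces with no weak continuity assumption. Our step length bounds carry the factor $4/3$ known for bilinear couplings over to general couplings, and locally they reach the stability threshold of the method. As an application, we prove local linear convergence for the Potts model without Huber regularization.
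\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces, let $G:X\to\overline\R$ and $F^*:Y\to\overline\R$ be proper, convex, and lower semicontinuous, and let $K\in C^1(X\times Y)$. We look for critical points of
\begin{equation}\label{eq:problem}
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=G(x)+K(x,y)-F^*(y),
\end{equation}
where $K$ need not be convex in $x$ or concave in $y$. Clason, Mazurenko, and Valkonen \cite{CMV} introduced the generalized primal--dual proximal splitting (GPDPS) for this task. With over-relaxation parameter one, it reads as follows.

\begin{algorithm}[GPDPS]\label{alg}
Choose $\tau,\sigma>0$, $x^0\in X$, and $y^0\in\Y:=\overline{\dom F^*}$. For $i\ge0$, set
\begin{align*}
x^{i+1}&:=\prox_{\tau G}(x^i-\tau K_x(x^i,y^i)),\\
\bar x^{i+1}&:=2x^{i+1}-x^i,\\
y^{i+1}&:=\prox_{\sigma F^*}(y^i+\sigma K_y(\bar x^{i+1},y^i)).
\end{align*}
\end{algorithm}

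Their main convergence theorem \cite[Theorem 6.1]{CMV} is local. It requires a mixed second derivative $K_{yx}$ with Lipschitz and weak continuity properties, and a \emph{three-point condition} whose constants bound the radius of the neighborhood. This condition can fail even for convex--concave polynomials. Our main result, Theorem~\ref{thm:main}, improves that theorem in three respects.
\begin{enumerate}
\item \emph{Assumptions.} A Lipschitz gradient suffices, and the three-point condition is replaced by the strictly weaker \emph{one-point condition} \eqref{eq:onepoint}.
\item \emph{Locality.} The neighborhood may be the whole space. Let $L_x$, $L_y$, and $R$ be the primal, dual, and mixed Lipschitz constants of $\nabla K$. If $K$ is convex--concave and a saddle point exists, the iterates converge weakly from every starting point, provided $\sigma L_y<1$ and
\begin{equation}\label{eq:introglobal}
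(\tau^{-1}-2L_x)(\sigma^{-1}-L_y)>\tfrac34R^2.
\end{equation}
\item \emph{Step lengths.} If $K$ has a Lipschitz Hessian, the local result holds whenever $\sigma L_y<2$ and
\begin{equation}\label{eq:introlocal}
(2\tau^{-1}-L_x)(2\sigma^{-1}-L_y)>3R^2.
\end{equation}
This region cannot be enlarged. We prove an operator version of it which, for $G=F^*=0$ in finite dimensions, is the stability threshold of each individual problem.
\end{enumerate}
We also obtain the $O(1/N)$ rate of \cite{CMV} under a one-point condition, and linear convergence under an error bound that allows non-isolated solutions.

One point in \cite{CMV} needs correction. In the non-convex case, assumptions at a single critical point do not force the \emph{whole} sequence to converge: Example~\ref{ex:spiral} contradicts alternative (iia) of \cite[Theorem 6.1]{CMV} as stated. Under the corresponding hypothesis we prove that all weak limit points are critical. For the whole sequence we use either local convex--concavity or a counterpart of alternative (iib).

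\paragraph{Related literature.}
For bilinear $K$, Algorithm~\ref{alg} is the method of Chambolle and Pock \cite{CP}. Couplings that are linear in $y$ were treated in \cite{V14,CMV19}. For bilinear $K$ the classical bound $\tau\sigma R^2<1$ can be relaxed to the sharp bound $\tau\sigma R^2<4/3$ \cite{HMXY,LY,BUG}; see \cite{DY} for related methods with an additional smooth term. We borrow from this line of work the use of monotonicity between consecutive iterates. Our contribution concerns nonlinear coupling, for which we know of no earlier result with the factor $4/3$.

The global results for convex--concave couplings that are closest to ours concern other algorithms. Hamedani and Aybat \cite{HA} extrapolate a partial gradient, and \cite{CYZ,LLC} use convex combinations of past iterates. With the roles of the two variables exchanged, the constant steps of \cite[Theorem 2.2]{HA} must satisfy $(\tau^{-1}-2L_x)(\sigma^{-1}-L_y)\ge R^2$. Thus \eqref{eq:introglobal} allows longer steps at the same cost per iteration. On the other hand, GPDPS evaluates $K_y$ outside $\dom G$, so we need assumptions on $K$ there as well.

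For non-convex problems, Valkonen \cite{V19} analyzes methods with a different dual update by means of a Bregman divergence generated in part by $-K$. Our energy shares the idea of building $K$ into the distance. For those methods, the growth condition needed is Minty's inequality. Example~\ref{ex:minty} shows that Minty's inequality cannot replace the one-point condition in our theorem on GPDPS.

\paragraph{Organization.}
Section~\ref{sec:app} describes two problem classes that the three-point condition does not cover, and Section~\ref{sec:ass} states our assumptions. We derive an energy estimate in Section~\ref{sec:energy} and turn it into a Lyapunov function in Section~\ref{sec:steps}. The convergence theorems follow in Section~\ref{sec:conv}, and Section~\ref{sec:ex} shows their limits. Appendix~\ref{app:three} compares our hypotheses with those of \cite{CMV}, and Appendix~\ref{app:potts} treats the Potts model.

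\section{Applications}\label{sec:app}

\subsection{Convex--concave problems}\label{sec:cc}

A smooth convex program with constraints $g(x)\le0$ leads to $K(x,y)=f(x)+\ip{g(x)}y$, with $F^*$ the indicator function of the non-negative orthant. The three-point condition requires the curvature of $\mathcal L(\cdot,\hat y)$ at an optimal multiplier $\hat y$ to dominate the nonlinearity of every constraint. It therefore fails already for $G=0$ and $K(x,y)=y(x^2-1)$ at the origin, where \eqref{eq:three-x} below would give $0\ge\theta_xx^2$ with $\theta_x>0$. Corollary~\ref{cor:global} covers all such problems that have a saddle point and a gradient that is Lipschitz on bounded sets.

\subsection{Potts denoising without regularization}

Let $D_h:\R^n\to\R^m$ be a discrete gradient, $f\in\R^n$, and $\alpha>0$. The anisotropic Potts model minimizes $\frac1{2\alpha}\n{x-f}^2$ plus the number of non-zero entries of $z:=D_hx$. As observed in \cite{CMV}, it has the form \eqref{eq:problem} with
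\begin{equation}\label{eq:potts}
G(x)=\frac1{2\alpha}\n{x-f}^2,\qquad K(x,y)=\sum_{j=1}^m(2z_jy_j-z_j^2y_j^2),\qquad F^*=0.
\end{equation}
The convergence result for this model in \cite{CMV} needs a strongly convex $F^*$, which changes the model. Without that change, the three-point condition fails as soon as two neighboring pixels of the solution are equal. In Appendix~\ref{app:potts} we prove local linear convergence for \eqref{eq:potts} itself.

\section{Notation and assumptions}\label{sec:ass}

We write $u=(x,y)$, and similarly $u^i$, $\hat u$, and $\tilde u$. A \emph{critical point} is a zero of
\[
H(u):=\bigl(\partial G(x)+K_x(u),\ \partial F^*(y)-K_y(u)\bigr).
\]
An inequality involving a set is meant for all of its elements. For bounded self-adjoint $M$ we put $\n x_M^2:=\ip{Mx}x$, even if $M$ is indefinite. Scalars are identified with multiples of the identity, and $\B(x,\rho)$ is a closed ball.

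Fix a critical point $\hat u$, constants $\gG,\gF\ge0$, and a radius $\rho\in(0,\infty]$. Set
\[
\U_\rho:=\B(\hat x,\rho)\times(\B(\hat y,\rho)\cap\Y).
\]

\begin{assumption}\label{ass:lip}
There are $L_x,L_y,R\ge0$ such that for all $u,u'\in\U_\rho$,
\begin{align*}
\n{K_x(u)-K_x(u')}&\le L_x\n{x-x'}+R\n{y-y'},\\
\n{K_y(u)-K_y(u')}&\le R\n{x-x'}+L_y\n{y-y'}.
\end{align*}
\end{assumption}

We also fix $\ell\in[0,L_x]$ such that $K(x,y)+\frac\ell2\n x^2$ is convex in $x$ on $\U_\rho$. The choice $\ell=L_x$ is always possible. Define
\begin{align*}
C(u;\tilde u)&:=K(x,y)-K(x,\tilde y)-K(\tilde x,y)+K(\tilde x,\tilde y),\\
S(u;\tilde u)&:=\ip{K_x(u)-K_x(\tilde u)}{x-\tilde x}+\gG\n{x-\tilde x}^2-C(u;\tilde u),\\
T(u;\tilde u)&:=\ip{K_y(\tilde u)-K_y(u)}{y-\tilde y}+\gF\n{y-\tilde y}^2+C(u;\tilde u).
\end{align*}
Let $\Z$ be the set of critical points $\tilde u\in\U_\rho$ such that all $u\in\U_\rho$ satisfy
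\begin{equation}\label{eq:growth}
\begin{aligned}
\ip{\partial G(x)+K_x(\tilde u)}{x-\tilde x}&\ge\gG\n{x-\tilde x}^2,\\
\ip{\partial F^*(y)-K_y(\tilde u)}{y-\tilde y}&\ge\gF\n{y-\tilde y}^2,
\end{aligned}
\end{equation}
and the \emph{one-point condition}
\begin{equation}\label{eq:onepoint}
S(u;\tilde u)\ge0\quad\text{and}\quad T(u;\tilde u)\ge0.
\end{equation}

\begin{assumption}\label{ass:one}
$\hat u\in\Z$.
\end{assumption}

Condition \eqref{eq:growth} is \cite[Assumption 3.1]{CMV}, and it is automatic if $\gG=\gF=0$. Condition \eqref{eq:onepoint} follows from the three-point condition by Proposition~\ref{prop:three}. Adding the four inequalities gives Minty's inequality $\ip{H(u)}{u-\tilde u}\ge0$. Both assumptions persist when $\rho$ is decreased.

We call the problem \emph{convex--concave on $\U_\rho$} if $G-\frac{\gG}2\n\cdot^2$ and $F^*-\frac{\gF}2\n\cdot^2$ are convex and
\[
\tilde K(u):=K(u)+\tfrac{\gG}2\n x^2-\tfrac{\gF}2\n y^2
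\]
is convex in $x$ and concave in $y$ on $\U_\rho$. In that case $H$ is monotone on $\U_\rho$.

\begin{lemma}\label{lem:cc}
If the problem is convex--concave on $\U_\rho$, then $\Z=H^{-1}(0)\cap\U_\rho$. Moreover, for $u,\tilde u\in\U_\rho$,
\[
S(u;\tilde u)\ge B(x;\tilde u):=\tilde K(x,\tilde y)-\tilde K(\tilde u)-\ip{\tilde K_x(\tilde u)}{x-\tilde x}\ge0.
\]
\end{lemma}

\begin{proof}
The convexity assumptions on $G$ and $F^*$ give \eqref{eq:growth} at every critical point. Furthermore,
\begin{align*}
S(u;\tilde u)&=B(x;\tilde u)+\bigl[\tilde K(\tilde x,y)-\tilde K(u)-\ip{\tilde K_x(u)}{\tilde x-x}\bigr],\\
T(u;\tilde u)&=\bigl[\tilde K(u)+\ip{\tilde K_y(u)}{\tilde y-y}-\tilde K(x,\tilde y)\bigr]+\bigl[\tilde K(\tilde u)+\ip{\tilde K_y(\tilde u)}{y-\tilde y}-\tilde K(\tilde x,y)\bigr].
\end{align*}
All four terms are non-negative by convexity or concavity.
\end{proof}

\section{An energy estimate}\label{sec:energy}

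Assumptions \ref{ass:lip} and \ref{ass:one} are in force in this section and the next. When the index $i$ is fixed, we abbreviate $u:=u^i$, $u^+:=u^{i+1}$, $\bar x:=\bar x^{i+1}$, $\bar u:=(\bar x,y)$, and
\[
d:=x^{i+1}-x^i,\quad e:=y^{i+1}-y^i,\quad d':=x^{i+2}-x^{i+1},\quad w:=K_x(u^+)-K_x(u).
\]
We also put $\Delta_i:=\n{u^{i+1}-u^i}$. Step $i$ is \emph{admissible} if $u,\bar u,u^+\in\U_\rho$. In that case $\n w\le L_x\n d+R\n e$.

\begin{lemma}\label{lem:step}
There is $\Gamma\ge1$, depending only on $\tau,\sigma,L_x,L_y,R$ and non-decreasing in $\tau$, with the following properties. If step $i$ is admissible and $\tilde u\in\Z$, then
\[
\max\{\n{\bar u-\tilde u},\n{u^+-\tilde u}\}\le\Gamma\n{u-\tilde u}.
\]
If $\Gamma\n{u^i-\hat u}\le\rho$, then step $i$ is admissible.
\end{lemma}

\begin{proof}
Critical points are fixed points of the iteration, and proximal maps are nonexpansive. Put $\Gamma_0:=1+\tau(L_x+R)$ and $\Gamma_1:=1+\sigma L_y+3\sigma R\Gamma_0$. If $u\in\U_\rho$, then $\n{x^+-\tilde x}\le\Gamma_0\n{u-\tilde u}$, and hence $\n{\bar x-\tilde x}\le3\Gamma_0\n{u-\tilde u}$. If also $\bar u\in\U_\rho$, then $\n{y^+-\tilde y}\le\Gamma_1\n{u-\tilde u}$. Take $\Gamma:=3\Gamma_0+\Gamma_1$. For the last claim, apply these bounds in the same order with $\tilde u=\hat u$, noting that all $y^i$ lie in $\Y$.
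\end{proof}

Given $\tilde u\in\Z$, we \emph{normalize at $\tilde u$} by translating $\tilde u$ to the origin and moving the first-order Taylor polynomial of $K$ at $\tilde u$ into $G$ and $F^*$. Up to the translation, this leaves the iterates, the maps $H,C,S,T$, and all constants unchanged. Afterwards $K(0)=0$ and $\nabla K(0)=0$, and we omit the argument $\tilde u$. In these coordinates we define the energy
\begin{equation}\label{eq:E}
\begin{aligned}
E(u)&:=\Bigl(\frac1{2\tau}+\gG\Bigr)\n x^2+\Bigl(\frac1{2\sigma}+\gF\Bigr)\n y^2-K(x,y)+2K(x,0)\\
&\phantom{:}=\frac{\n x^2}{2\tau}+\frac{\n y^2}{2\sigma}-C(u)+p(x)+q(y),
\end{aligned}
\end{equation}
where $p(x):=K(x,0)+\gG\n x^2$ and $q(y):=-K(0,y)+\gF\n y^2$. In the original coordinates we denote it by $E(u;\tilde u)$. On $\U_\rho$ we have
\begin{equation}\label{eq:pq}
p(x)\ge0,\qquad q(y)\ge0,\qquad |C(u)|\le R\n x\n y.
\end{equation}
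Indeed, $p(x)=\frac{\gG}2\n x^2+\int_0^1t^{-1}S(tx,0)\,dt$, the same formula with $T$ holds for $q$, and $C(u)=\int_0^1\ip{K_x(tx,y)-K_x(tx,0)}x\,dt$.

The estimate involves three remainders:
\begin{align*}
r_x&:=K(\bar x,y^+)-K(u^+)-\ip{K_x(u^+)}d,\\
r_y&:=K(\bar x,y^+)-K(\bar u)-\ip{K_y(\bar u)}e,\\
r_0&:=K(\bar x,0)-2K(x^+,0)+K(x,0).
\end{align*}
Since $\bar x=x^++d$ and $\U_\rho$ is a product of convex sets, an admissible step satisfies
\begin{equation}\label{eq:rem}
|r_x|\le\tfrac{L_x}2\n d^2,\qquad |r_y|\le\tfrac{L_y}2\n e^2,\qquad r_0\ge-\ell\n d^2.
\end{equation}
By definition,
\begin{equation}\label{eq:key}
K(\bar u)+\ip{K_y(\bar u)}e=K(u^+)+\ip{K_x(u)}d+\ip wd+r_x-r_y.
\end{equation}

\begin{theorem}\label{thm:energy}
Normalize at $\tilde u\in\Z$. If step $i$ is admissible, then
\begin{equation}\label{eq:energy}
E(u)-E(u^+)\ge\frac{\n d^2}{2\tau}+\frac{\n e^2}{2\sigma}+S(u)+T(\bar u)-\ip wd-r_x+r_y+r_0.
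\end{equation}
In particular,
\begin{equation}\label{eq:energy2}
2E(u)-2E(u^+)\ge(\tau^{-1}-L_x-2\ell)\n d^2+(\sigma^{-1}-L_y)\n e^2-2\ip wd+2S(u).
\end{equation}
\end{theorem}

\begin{proof}
The proximal steps mean that
\begin{equation}\label{eq:incl}
-\tau^{-1}d-K_x(u)\in\partial G(x^+),\qquad-\sigma^{-1}e+K_y(\bar u)\in\partial F^*(y^+).
\end{equation}
Inserting the first inclusion into \eqref{eq:growth} gives
\begin{equation}\label{eq:primal}
\begin{aligned}
\frac{\n x^2-\n{x^+}^2-\n d^2}{2\tau}&\ge\ip{K_x(u)}{x^+}+\gG\n{x^+}^2\\
&=S(u)+C(u)+\ip{K_x(u)}d+\gG(\n{x^+}^2-\n x^2).
\end{aligned}
\end{equation}
The second inclusion gives in the same way
\[
\frac{\n y^2-\n{y^+}^2-\n e^2}{2\sigma}\ge T(\bar u)-C(\bar u)-\ip{K_y(\bar u)}e+\gF(\n{y^+}^2-\n y^2).
\]
We have $C(u)-C(\bar u)=K(u)-K(\bar u)+K(\bar x,0)-K(x,0)$. Hence \eqref{eq:key} yields
\begin{multline*}
C(u)-C(\bar u)+\ip{K_x(u)}d-\ip{K_y(\bar u)}e\\
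=K(u)-K(u^+)+2K(x^+,0)-2K(x,0)-\ip wd-r_x+r_y+r_0.
\end{multline*}
Adding the primal and dual inequalities proves \eqref{eq:energy}. Then \eqref{eq:energy2} follows from \eqref{eq:rem} and $T\ge0$.
\end{proof}

Every error term in \eqref{eq:energy} is quadratic in the step, with a constant independent of the distance to $\tilde u$. This is why $\rho$ need not be small.

To reach long steps we use two more facts. Monotonicity of $\partial G$ and \eqref{eq:incl} at steps $i$ and $i+1$ give
\begin{equation}\label{eq:incr}
0\le\ip{\tau^{-1}(d-d')-w}{d'},\qquad\text{and hence}\qquad\n{d'}\le\n{d-\tau w}.
\end{equation}
With $v:=2d-d'$, expanding the squares shows for every self-adjoint $P$ that
\begin{equation}\label{eq:square}
-\n d_P^2+\ip{P(d-d')}{d'}+\tfrac13\n v_P^2=\tfrac12\bigl(\n d_P^2-\n{d'}_P^2\bigr)-\tfrac16\n{d+d'}_P^2.
\end{equation}

\section{Step length bounds}\label{sec:steps}

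We use one of two step length conditions. The first works on all of $\U_\rho$.
\begin{itemize}
\item[(A)] $\sigma L_y<1$ and $(\tau^{-1}-2L_x-2\ell)(\sigma^{-1}-L_y)>\frac34R^2$.
\end{itemize}
The second is local. Where they exist, we write $J_x:=K_{xx}(\hat u)$, $J_y:=-K_{yy}(\hat u)$, and $A:=K_{yx}(\hat u):X\to Y$.
\begin{itemize}
\item[(B)] $K$ has a Lipschitz second derivative near $\hat u$. There are $\delta>0$ and bounded self-adjoint $\Lambda_x,\Lambda_y\ge0$ with $\Lambda_x\ge J_x$, $\Lambda_y\ge J_y$, and
\begin{equation}\label{eq:M}
M:=\begin{pmatrix}2\tau^{-1}-\Lambda_x&\sqrt3A^*\\ \sqrt3A&2\sigma^{-1}-\Lambda_y\end{pmatrix}\ge2\delta.
\end{equation}
\end{itemize}
If $L_x,L_y,R$ bound the norms of $J_x,J_y,A$, then $\sigma L_y<2$ and \eqref{eq:introlocal} imply \eqref{eq:M} with $\Lambda_x=L_x$ and $\Lambda_y=L_y$.

\begin{proposition}\label{prop:lyap}
Suppose that \textup{(A)} holds, or that \textup{(B)} holds and $\rho$ is sufficiently small. Then there are $c_1,c_2,c_3>0$ such that for every $\tilde u\in\Z$ one can assign a number $V_i$ to each admissible step $i$ with
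\begin{align}
c_1\n{u^i-\tilde u}^2\le V_i&\le c_2\n{u^i-\tilde u}^2,\label{eq:Vbound}\\
V_{i+1}+c_3\Delta_i^2&\le V_i\qquad\text{if step $i+1$ is also admissible.}\label{eq:Vdec}
\end{align}
The constants do not depend on $u^0$. Under \textup{(A)} they depend only on $\tau,\sigma,L_x,L_y,R,\ell,\gG,\gF$.
\end{proposition}

\begin{proof}
Normalize at $\tilde u$. For both choices of $V_i$ below, the upper bound in \eqref{eq:Vbound} follows from Assumption~\ref{ass:lip} and Lemma~\ref{lem:step}. We will use
\begin{equation}\label{eq:elem}
2\ip{d-d'}{d'}\le\n d^2-\n{d'}^2,\qquad \n{x^+}^2+\n d^2+\n y^2\ge\tfrac12\n u^2.
\end{equation}

\medskip\noindent\textbf{Step 1 (descent under (A)).}
Choose $\delta>0$ such that
\[
a:=\tau^{-1}-2L_x-2\ell-\delta>0,\qquad b:=\sigma^{-1}-L_y-\delta>0,\qquad 4ab\ge3R^2,
\]
and set
\[
V_i:=2E(u)+\tfrac12(\tau^{-1}+L_x)\n d^2.
\]
Combining \eqref{eq:energy2} and \eqref{eq:incr} gives
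\[
2E(u^+)-2E(u)\le-(a+L_x)\n d^2-b\n e^2-\delta\Delta_i^2+\ip wv+\tau^{-1}\ip{d-d'}{d'}.
\]
By Young's inequality,
\[
\ip wv\le(L_x\n d+R\n e)\n v\le\tfrac{L_x}2(\n d^2+\n v^2)+b\n e^2+\tfrac a3\n v^2.
\]
Splitting $\tau^{-1}=a+2L_x+(2\ell+\delta)$, we obtain
\begin{align*}
2E(u^+)-2E(u)+\delta\Delta_i^2\le{}&a\bigl[-\n d^2+\ip{d-d'}{d'}+\tfrac13\n v^2\bigr]\\
&+L_x\bigl[\tfrac12\n v^2-\tfrac12\n d^2+2\ip{d-d'}{d'}\bigr]+(2\ell+\delta)\ip{d-d'}{d'}.
\end{align*}
By \eqref{eq:square}, the first bracket is at most $\frac12(\n d^2-\n{d'}^2)$. The second equals $\frac32(\n d^2-\n{d'}^2)$. Since $a+3L_x+2\ell+\delta=\tau^{-1}+L_x$, the first inequality in \eqref{eq:elem} gives \eqref{eq:Vdec} with $c_3=\delta$.

\medskip\noindent\textbf{Step 2 (lower bound under (A)).}
When $\tau\sigma R^2>1$, the energy can be negative, so we use the primal step once more. By Assumption~\ref{ass:lip},
\[
\ip{K_x(u)}d\ge K(x^+,0)-K(x,0)-\tfrac{L_x}2\n d^2-R\n d\n y.
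\]
Inserting this into \eqref{eq:primal} and using $S(u)\ge0$ and $p(x^+)\ge0$, we get
\[
\tau^{-1}\n x^2-2C(u)+2p(x)\ge\tau^{-1}\n{x^+}^2+(\tau^{-1}-L_x)\n d^2-2R\n d\n y.
\]
Since $q(y)\ge0$ and $\frac32ab\ge R^2$, it follows that
\[
V_i\ge\delta\n{x^+}^2+(\tfrac32a+\delta)\n d^2-2R\n d\n y+(b+\delta)\n y^2\ge\tfrac\delta2\n u^2.
\]

\medskip\noindent\textbf{Step 3 (a refined energy estimate under (B)).}
From now on, the constants in $O(\cdot)$ are independent of small $\rho$, of $\tilde u$, and of the iterates. On $\U_\rho$ we have $\n u=O(\rho)$, and the Hessian of $K$ is within $O(\rho)$ of its value at $\hat u$. Hence $\n{w-J_xd-A^*e}=O(\rho)\Delta_i$. Up to errors $O(\rho)\Delta_i^2$, the numbers $2r_x$ and $r_0$ equal $\n d_{J_x}^2$, and $2r_y$ equals $-\n e_{J_y}^2$. With $\Sigma_i:=S(u)+T(\bar u)$, inequality \eqref{eq:energy} becomes
\begin{equation}\label{eq:B1}
2E(u)-2E(u^+)\ge\n d_{\tau^{-1}-J_x}^2+\n e_{\sigma^{-1}-J_y}^2-2\ip{Ad}e+2\Sigma_i-O(\rho)\Delta_i^2.
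\end{equation}

The terms $\Sigma_i$ recover half of the curvature lost in \eqref{eq:B1}. To see this, compute
\[
\nabla S(u)=\bigl(K_{xx}(u)x+K_x(x,0)+2\gG x,\ K_{yx}(u)x-K_y(u)+K_y(0,y)\bigr).
\]
The maps $u\mapsto(K_{xx}(u)-J_x)x$ and $u\mapsto(K_{yx}(u)-A)x$ are $O(\rho)$-Lipschitz on $\U_\rho$, since each is a product of two Lipschitz factors of size $O(\rho)$. Thus $\nabla S$ differs from the gradient of $\n x_{J_x+\gG}^2$ by an $O(\rho)$-Lipschitz map. Since $S\ge0$ at the midpoint of $u$ and $u^+$,
\[
S(u)+S(u^+)\ge S(u)-2S\bigl(\tfrac{u+u^+}2\bigr)+S(u^+)\ge\tfrac12\n d_{J_x+\gG}^2-O(\rho)\Delta_i^2.
\]
The same argument applies to $T$ and $\n y_{J_y+\gF}^2$ at the points $(\bar x^{i+1},y^i)$ and $(\bar x^{i+2},y^{i+1})$. Their difference $(2d'-d,e)$ has norm $O(\Delta_i)$ by \eqref{eq:incr}. Therefore
\[
\Sigma_i+\Sigma_{i+1}\ge\tfrac12\n d_{J_x+\gG}^2+\tfrac12\n e_{J_y+\gF}^2-O(\rho)\Delta_i^2.
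\]
For $W_i:=2E(u^i)-\Sigma_i$, this and \eqref{eq:B1} give
\begin{equation}\label{eq:B2}
W_i-W_{i+1}\ge\tau^{-1}\n d^2-\tfrac12\n d_{J_x-\gG}^2+\n e_{\sigma^{-1}-\Lambda_y/2}^2-2\ip{Ad}e-O(\rho)\Delta_i^2.
\end{equation}

\medskip\noindent\textbf{Step 4 (descent under (B)).}
Abbreviate $J:=J_x$, $\Lambda:=\Lambda_x$, and $\gamma:=\gG$. Taylor expansion of $S((x,\hat y);\hat u)\ge0$ at $\hat x$ shows that $J+\gamma\ge0$. Put $P:=\tau^{-1}-\Lambda/2-\delta$ and $Q:=\sigma^{-1}-\Lambda_y/2-\delta$. By \eqref{eq:M}, we have $P,Q\ge0$ and
\begin{equation}\label{eq:PQ}
\sqrt3\,|\ip{A\xi}\eta|\le\n\xi_P^2+\n\eta_Q^2\qquad(\xi\in X,\ \eta\in Y).
\end{equation}
Combine \eqref{eq:B2} with \eqref{eq:incr}. The mixed terms add up to $\ip{Av}e$, which is at most $\frac13\n v_P^2+\n e_Q^2$ by \eqref{eq:PQ}. We split $\tau^{-1}=P+\delta+\Lambda/2$ and use \eqref{eq:square} and \eqref{eq:elem} to find
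\[
W_{i+1}-W_i\le\tfrac12\bigl(\n d_{P+\delta}^2-\n{d'}_{P+\delta}^2\bigr)+\Xi-(\delta-O(\rho))\Delta_i^2,
\]
where
\begin{align*}
\Xi&:=\tfrac12\n d_{J-\Lambda-\gamma}^2+\ip{(\Lambda/2-J)d}{d'}-\tfrac12\n{d'}_\Lambda^2\\
&\phantom{:}=\tfrac14\bigl(\n d_{J-\gamma}^2-\n{d'}_{J-\gamma}^2\bigr)-\tfrac18\n{d+d'}_{\Lambda+J+\gamma}^2-\tfrac18\n{d-d'}_{3(\Lambda-J)+\gamma}^2.
\end{align*}
The last two terms are non-positive. For small $\rho$, inequality \eqref{eq:Vdec} therefore holds with $c_3=\delta/2$ and
\[
V_i:=W_i+\tfrac12\n d_{P+\delta}^2+\tfrac14\n d_{J-\gamma}^2.
\]

\medskip\noindent\textbf{Step 5 (lower bound under (B)).}
Taylor expansion and Lemma~\ref{lem:step} give
\[
W_i=(\tau^{-1}+\gamma)\n x^2+(\sigma^{-1}+\gF)\n y^2-2\ip{Ax}y+O(\rho)\n u^2.
\]
The first line of \eqref{eq:primal} gives
\[
\tau^{-1}(\n x^2-\n{x^+}^2-\n d^2)\ge2\ip{Jx}{x^+}+2\ip{Ax^+}y+2\gamma\n{x^+}^2-O(\rho)\n u^2.
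\]
Since $J\ge-\gamma$,
\[
2\ip{Jx}{x^+}=\tfrac12\n{x+x^+}_J^2-\tfrac12\n d_J^2\ge-\gamma\n x^2-\gamma\n{x^+}^2-\tfrac12\n d_{J-\gamma}^2.
\]
We combine these three relations and use $\tau^{-1}-\frac14(J-\gamma)\ge P+\delta$ and $\sigma^{-1}\ge Q+\delta$. The result is
\[
V_i\ge\tau^{-1}\n{x^+}^2+\tfrac32\n d_{P+\delta}^2+2\ip{Ad}y+\n y_{Q+\delta}^2-O(\rho)\n u^2.
\]
By \eqref{eq:PQ}, $2|\ip{Ad}y|\le\frac43\n d_P^2+\n y_Q^2$. As $\tau^{-1}\ge\delta$, we conclude from \eqref{eq:elem} that $V_i\ge\frac\delta4\n u^2$ for small $\rho$.
\end{proof}

\begin{lemma}\label{lem:stay}
In the setting of Proposition~\ref{prop:lyap}, let $c:=(2\Gamma^2\sqrt{c_2/c_1})^{-1}$. If $\n{u^0-\hat u}\le c\rho$, then all steps are admissible and
\[
\n{u^i-\hat u}\le\sqrt{c_2/c_1}\,\n{u^0-\hat u}\le\rho/2\qquad(i\ge0).
\]
\end{lemma}

\begin{proof}
Take $\tilde u=\hat u$. Step $0$ is admissible by Lemma~\ref{lem:step}. Suppose that step $i$ is admissible and $V_i\le V_0$. Then \eqref{eq:Vbound} gives $\n{u^i-\hat u}\le\sqrt{c_2/c_1}\n{u^0-\hat u}\le\rho/(2\Gamma^2)$. By Lemma~\ref{lem:step}, $\Gamma\n{u^{i+1}-\hat u}\le\rho$, so step $i+1$ is admissible. Now \eqref{eq:Vdec} gives $V_{i+1}\le V_0$, which closes the induction.
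\end{proof}

\section{Convergence estimates}\label{sec:conv}

We can now prove the main result. Continuity with respect to weak convergence is always meant sequentially.

\begin{theorem}[weak convergence]\label{thm:main}
Let Assumptions \ref{ass:lip} and \ref{ass:one} hold. Suppose that \textup{(A)} holds, with $\rho\in(0,\infty]$ arbitrary, or that \textup{(B)} holds and $\rho$ is sufficiently small. Let $\n{u^0-\hat u}\le c\rho$ with $c>0$ from Lemma~\ref{lem:stay}; for $\rho=\infty$ this is no restriction. Then the iterates of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item They are bounded and lie in $\U_{\rho/2}$. For a constant $c'$ independent of $u^0$,
\[
\sum_{i\ge0}\bigl(\n{u^{i+1}-u^i}^2+\dist(0,H(u^{i+1}))^2\bigr)\le c'\n{u^0-\hat u}^2.
\]
\item If $\nabla K$ is weak-to-strong continuous on $\U_\rho$, every weak limit point is critical.
\item The whole sequence converges weakly to a critical point in each of the following cases:
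\begin{enumerate}[label=(\alph*)]
\item the problem is convex--concave on $\U_\rho$;
\item all weak limit points lie in $\Z$, and $K_y$ is weak-to-weak continuous in $x$ on $\U_\rho$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (residuals).}
By Lemma~\ref{lem:stay} and Proposition~\ref{prop:lyap}, $c_3\sum_i\Delta_i^2\le c_2\n{u^0-\hat u}^2$. By \eqref{eq:incl},
\begin{equation}\label{eq:res}
h^{i+1}:=\bigl(w-\tau^{-1}d,\ K_y(\bar u)-K_y(u^+)-\sigma^{-1}e\bigr)\in H(u^{i+1}),\qquad\n{h^{i+1}}=O(\Delta_i).
\end{equation}
This proves (i). Claim (ii) follows because $h^i\to0$ and the graphs of $\partial G$ and $\partial F^*$ are sequentially weak--strong closed.

\medskip\noindent\textbf{Step 2 (limit points in case (a)).}
Let $\tilde u\in\U_{\rho/2}$ be a weak limit point. Monotonicity of $H$ and $h^i\to0$ give
\begin{equation}\label{eq:minty}
\ip{H(u)}{u-\tilde u}\ge0\qquad(u\in\U_\rho).
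\end{equation}
We use Minty's argument. Put $\mathcal K:=(K_x,-K_y)$ and, for $t>0$,
\[
u_t:=\bigl(\prox_{tG}(\tilde x-tK_x(\tilde u)),\ \prox_{tF^*}(\tilde y+tK_y(\tilde u))\bigr).
\]
The point $\tilde u$ lies in the weakly closed set $\overline{\dom G}\times\Y$. As $t\to0$, the maps $\prox_{tG}$ and $\prox_{tF^*}$ converge pointwise to the projections onto these two factors \cite[Chapter 23]{BC}. Thus $u_t\to\tilde u$, and $u_t\in\U_\rho$ for small $t$. Since $t^{-1}(\tilde u-u_t)+\mathcal K(u_t)-\mathcal K(\tilde u)\in H(u_t)$, inequality \eqref{eq:minty} gives $(L-t^{-1})\n{u_t-\tilde u}^2\ge0$, where $L$ is a Lipschitz constant of $\mathcal K$. Hence $u_t=\tilde u$ for small $t$, so $\tilde u$ is critical. By Lemma~\ref{lem:cc}, $\tilde u\in\Z$.

\medskip\noindent\textbf{Step 3 (uniqueness of the limit point).}
We adapt Opial's argument to the non-quadratic energy. Let $u_1,u_2$ be weak limit points. In both cases they lie in $\Z$. For $k=1,2$, inequality \eqref{eq:energy2} gives
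\[
E(u^{i+1};u_k)+S(u^i;u_k)\le E(u^i;u_k)+O(\Delta_i^2).
\]
The energies are bounded and $\sum_i\Delta_i^2<\infty$. Therefore $E(u^i;u_k)$ converges and $S(u^i;u_k)\to0$.

Set $\Phi:=E(\cdot\,;u_1)-E(\cdot\,;u_2)$. By the first line of \eqref{eq:E}, $\Phi(u)$ is the sum of a continuous affine function and $2\psi(x)$, where
\[
\psi(x):=K(x,y_1)-K(x,y_2)=\int_0^1\ip{K_y(x,y_2+t(y_1-y_2))}{y_1-y_2}\,dt.
\]
We claim that $\psi(x^{i_n})\to\psi(x_*)$ whenever a subsequence satisfies $x^{i_n}\rightharpoonup x_*$. In case (b), this follows by dominated convergence. In case (a), $\psi$ differs from $B(\cdot\,;u_1)-B(\cdot\,;u_2)$ by a continuous affine function. Lemma~\ref{lem:cc} gives $B(x^i;u_k)\to0$. Each $B(\cdot\,;u_k)$ is non-negative, continuous, and convex on $\B(\hat x,\rho)$, so weak lower semicontinuity gives $B(x_*;u_k)=0$. This proves the claim.

Consequently $\Phi(u_1)=\lim_i\Phi(u^i)=\Phi(u_2)$, that is,
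\[
E(u_2;u_1)+E(u_1;u_2)=0.
\]
Apply \eqref{eq:onepoint} and then \eqref{eq:growth} at $u_1$, using $-K_x(u_2)\in\partial G(x_2)$. This gives
\[
C(u_2;u_1)\le\ip{K_x(u_2)-K_x(u_1)}{x_2-x_1}+\gG\n{x_2-x_1}^2\le0.
\]
By \eqref{eq:E} and \eqref{eq:pq}, we obtain $E(u_2;u_1)\ge\frac1{2\tau}\n{x_2-x_1}^2+\frac1{2\sigma}\n{y_2-y_1}^2$. The same bound holds for $E(u_1;u_2)$, so $u_1=u_2$. A bounded sequence with only one weak limit point converges weakly.
\end{proof}

We turn to rates. The next result is the counterpart of \cite[Theorem 6.3]{CMV} and uses the same update rule for the primal step.

\begin{theorem}[rate under primal growth]\label{thm:acc}
Let Assumptions \ref{ass:lip} and \ref{ass:one} hold, with $S(u;\hat u)\ge\tilde\gamma\n{x-\hat x}^2$ on $\U_\rho$ for some $\tilde\gamma>0$. In step $i$ of Algorithm~\ref{alg}, use $\tau_i:=(\tau_0^{-1}+2\tilde\gamma i)^{-1}$, where
\[
\sigma L_y<1\quad\text{and}\quad(\tau_0^{-1}-3L_x-2\ell)(\sigma^{-1}-L_y)>R^2.
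\]
There is $c>0$ such that $\n{u^0-\hat u}\le c\rho$ implies $\n{x^N-\hat x}^2=O(1/N)$.
\end{theorem}

\begin{proof}
Normalize at $\hat u$. The energy for $\tau_i$ is $E_i(u)=E_0(u)+i\tilde\gamma\n x^2$. For an admissible step, \eqref{eq:energy2}, the bound on $\n w$, and the step length condition give $E_i(u^{i+1})\le E_i(u^i)-\tilde\gamma\n{x^i}^2$. For $i\ge1$ the right-hand side equals $E_{i-1}(u^i)$. Since $\tau_0\sigma R^2<1$, \eqref{eq:pq} and Assumption~\ref{ass:lip} give $c_1\n u^2\le E_0(u)\le c_2\n u^2$ on $\U_\rho$ for some $c_1,c_2>0$. If steps $0,\dots,i$ are admissible, we thus have
\[
c_1\n{u^{i+1}}^2+i\tilde\gamma\n{x^{i+1}}^2\le c_2\n{u^0}^2.
\]
Take $\Gamma$ from Lemma~\ref{lem:step} for $\tau_0$, and $c:=(\Gamma\sqrt{c_2/c_1})^{-1}$. By induction all steps are admissible, and the rate follows.
\end{proof}

\begin{theorem}[linear convergence]\label{thm:lin}
In the setting of Theorem~\ref{thm:main}, suppose that for some $\kappa>0$ and all large $i$,
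\begin{equation}\label{eq:eb}
\dist(u^i,\Z)\le\kappa\dist(0,H(u^i)).
\end{equation}
Then $\n{u^N-u^\infty}=O(\vartheta^N)$ for a critical point $u^\infty$ and some $\vartheta\in(0,1)$.
\end{theorem}

\begin{proof}
Put $t_i:=\sum_{j\ge i}\Delta_j^2$. Proposition~\ref{prop:lyap} gives $c_3t_i\le c_2\n{u^i-\tilde u}^2$ for every $\tilde u\in\Z$. By \eqref{eq:eb} and \eqref{eq:res}, there is $\beta>0$ with $t_i\le\beta\Delta_{i-1}^2=\beta(t_{i-1}-t_i)$ for large $i$. Hence $\Delta_i=O(\vartheta^i)$ with $\vartheta^2=\beta/(1+\beta)$. The sequence therefore converges strongly at this rate, and its limit is critical by \eqref{eq:res}.
\end{proof}

If $S(u;\hat u)+T(u;\hat u)\ge\mu\n{u-\hat u}^2$ on $\U_\rho$ with $\mu>0$, then \eqref{eq:growth} gives \eqref{eq:eb} with $\kappa=1/\mu$. By Proposition~\ref{prop:three}, this is the case for small $\rho$ under the growth assumptions of \cite[Theorem 6.4]{CMV}. Unlike those assumptions, \eqref{eq:eb} allows non-isolated solutions.

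Before stating the global result, we show that short steps can compensate for the lack of a global Lipschitz constant.

\begin{proposition}\label{prop:semi}
Let Assumption~\ref{ass:one} hold with $\rho=\infty$ and $\gG=\gF=0$. Let $\nabla K$ be Lipschitz on bounded subsets of $X\times\Y$. For every $u^0$ there is a finite $\rho$ such that Theorem~\ref{thm:main} applies for all sufficiently small $\tau=\sigma$.
\end{proposition}

\begin{proof}
Unit step lengths satisfy (A) with $L_x=L_y=R=\ell=1/10$. Let $c$ be the corresponding absolute constant, and choose $\rho>\n{u^0-\hat u}/c$. The iterates with $\tau=\sigma$ are those for the data $(\tau G,\tau K,\tau F^*)$ with unit step lengths. For small $\tau$, these data satisfy both assumptions on $\U_\rho$ with the stated constants.
\end{proof}

\begin{corollary}[global convergence]\label{cor:global}
Let $K$ be convex--concave on $X\times\Y$, and let \eqref{eq:problem} have a saddle point. Fix any $u^0\in X\times\Y$ and suppose that either
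\begin{enumerate}
\item Assumption~\ref{ass:lip} holds with $\rho=\infty$, $\sigma L_y<1$, and \eqref{eq:introglobal} holds; or
\item $\nabla K$ is Lipschitz on bounded subsets of $X\times\Y$, and $\tau=\sigma$ is sufficiently small.
\end{enumerate}
Then $u^i$ converges weakly to a saddle point. The averages $(x_N,y_N):=\frac1N\sum_{i=1}^Nu^i$ satisfy $\mathcal L(x_N,\eta)-\mathcal L(\xi,y_N)\le O(1/N)$, uniformly for $(\xi,\eta)$ in bounded subsets of $\dom G\times\dom F^*$.
\end{corollary}

\begin{proof}
Here saddle points and critical points coincide. Take $\gG=\gF=\ell=0$. Weak convergence follows from Lemma~\ref{lem:cc} and Theorem~\ref{thm:main}, through Proposition~\ref{prop:semi} in case (ii). For the gap, \eqref{eq:incl} and convex--concavity give
\begin{align*}
\frac{\n{x-\xi}^2-\n{x^+-\xi}^2}{2\tau}&\ge G(x^+)-G(\xi)+K(u)-K(\xi,y)+\ip{K_x(u)}d,\\
\frac{\n{y-\eta}^2-\n{y^+-\eta}^2}{2\sigma}&\ge F^*(y^+)-F^*(\eta)+K(\bar x,\eta)-K(\bar u)-\ip{K_y(\bar u)}e.
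\end{align*}
Add these inequalities, and use \eqref{eq:key} and $K(\bar x,\eta)\ge2K(x^+,\eta)-K(x,\eta)$. This yields
\[
\mathcal L(x^+,\eta)-\mathcal L(\xi,y^+)\le\Theta(u)-\Theta(u^+)+O(\Delta_i^2),
\]
where $\Theta(u):=\frac1{2\tau}\n{x-\xi}^2+\frac1{2\sigma}\n{y-\eta}^2-K(u)+K(x,\eta)+K(\xi,y)$. The sums of the right-hand sides are bounded by Theorem~\ref{thm:main}\,(i). Jensen's inequality finishes the proof.
\end{proof}

\section{Examples and counterexamples}\label{sec:ex}

\subsection{Sharpness of the step lengths}

\begin{proposition}\label{prop:sharp}
Let $X,Y$ be finite-dimensional, $G=F^*=0$, and $K\in C^2$ with $J_x,J_y\ge0$. Form $M$ in \eqref{eq:M} with $\Lambda_x=J_x$ and $\Lambda_y=J_y$. If $M$ is not positive definite, the derivative of the iteration map at $\hat u$ has an eigenvalue $-t\le-1$. If $M$ has a negative eigenvalue, one can take $t>1$.
\end{proposition}

\begin{proof}
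The symmetric matrix
\[
M(t):=\begin{pmatrix}(1+t)\tau^{-1}-J_x&\sqrt{1+2t}\,A^*\\ \sqrt{1+2t}\,A&(1+t)\sigma^{-1}-J_y\end{pmatrix}
\]
equals $M$ for $t=1$ and is positive definite for large $t$. It thus has a kernel vector $(\xi,\eta)\ne0$ for some $t\ge1$, with $t>1$ in the second case. The linearized iteration is
\[
x^+=x-\tau(J_xx+A^*y),\qquad y^+=y+\sigma(A(2x^+-x)-J_yy).
\]
Substitution shows that $(\xi,-\sqrt{1+2t}\,\eta)$ is an eigenvector with eigenvalue $-t$.
\end{proof}

For $G=F^*=0$, Assumption~\ref{ass:one} implies $J_x,J_y\ge0$. Under that assumption and with a Lipschitz Hessian, $\hat u$ is therefore Lyapunov stable if $M$ is positive definite, by Lemma~\ref{lem:stay}. It is unstable if $M$ has a negative eigenvalue, by linearization. For quadratic $K$ the iteration is affine, so convergence also fails on the boundary. The coupling $K=\frac{L_x}2x^2+Rxy-\frac{L_y}2y^2$ shows that the region \eqref{eq:introlocal} cannot be enlarged. For $L_x=L_y=0$ we recover the known fact \cite{LY,BUG} that the constant $3/4$ in (A) cannot be reduced.

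\subsection{Minty's inequality is not enough}

\begin{example}\label{ex:minty}
Let $X=Y=\R$, $G=F^*=0$, and $K(x,y)=\arctan(xy)$. The origin is a saddle point and the only critical point, and $\ip{H(u)}u=0$ everywhere. We show that if $\n{u^0}=4$ and $\tau=\sigma$ is small, then $\n{u^i}\ge2$ for all $i$. Hence Proposition~\ref{prop:semi}, and with it Theorem~\ref{thm:main}, becomes false if \eqref{eq:onepoint} is weakened to $S+T\ge0$.

Write $s=xy$ and $\varphi=\varphi(s)=(1+s^2)^{-1}$, and let $(r,\theta)$ be polar coordinates of $u$. Uniformly for $2\le r\le4$,
\[
x^+=x-\tau y\varphi,\qquad y^+=y+\tau x\varphi-2\tau^2y\varphi\,(\varphi+s\varphi')+O(\tau^3).
\]
With $g:=r^2\varphi-4y^2(\varphi+s\varphi')$, this gives
\[
(r^+)^2=r^2+\tau^2\varphi g+O(\tau^3),\qquad\theta^+=\theta+\tau\varphi+O(\tau^2).
\]
By the symmetry $x\leftrightarrow y$, the angular mean $\bar g(r)$ of $g$ equals that of $-r^2(\varphi+2s\varphi')=-r^2\partial_r(r\varphi)$. The angular mean of $\varphi$ is $(1+r^4/4)^{-1/2}$, so
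\[
\bar g(r)=r^2(r^4/4-1)(1+r^4/4)^{-3/2}>0\qquad(r\ge2).
\]
Choose a smooth $\chi(r,\theta)$, periodic in $\theta$, with $\partial_\theta\chi=\bar g-g$. In any step that starts in the annulus $2\le r\le4$, the quantity $r^2+\tau\chi$ changes by $\tau^2\varphi\bar g+O(\tau^3)>0$. Since $0<\varphi\le1$, any step at all changes $r$ by a factor $1+O(\tau)$. An orbit passing from $r\ge4$ to $r<2$ would thus have to lower $r^2+\tau\chi$ from at least $16-O(\tau)$ to at most $4+O(\tau)$ by steps that start in the annulus. This is impossible for small $\tau$.
\end{example}

\subsection{A condition at one point does not give a unique limit}

The next example is in the spirit of the classical spiralling gradient trajectories; see \cite{AMA}.

\begin{example}\label{ex:spiral}
Let $X=\R^2$, $Y=\R$, $G=F^*=0$, and $K(x,y)=f(x)$, with $f$ defined in polar coordinates as follows. For $r\le1$, put $f=0$. For $s:=r-1>0$, put
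\[
f=s^3g(\phi)+s^6,\qquad\phi:=\theta+\log s,\qquad g(\phi):=\tfrac13-\tfrac1{10}(3\cos\phi+\sin\phi).
\]
Then $f\in C^2$. Since $3g+g'=1-\cos\phi$,
\[
f_r=s^2(1-\cos\phi)+6s^5,\qquad f_\theta=s^3g'(\phi).
\]
On $\B(0,7)$ we therefore have $\n{\nabla f(x')}^2\le2\lambda\ip{\nabla f(x')}{x'}$ for some $\lambda>0$. By Young's inequality, $\ip{\nabla f(x')}x\ge-\frac\lambda2\n{x-x'}^2$. So the three-point condition \eqref{eq:three-x}--\eqref{eq:three-y} holds at $\hat u=0$ with $\xi_x=\xi_y=\lambda_y=0$, $\lambda_x=\lambda$, and arbitrary $\theta_x,\theta_y$.

All hypotheses of \cite[Theorem 6.1]{CMV} with alternative (iia) then hold for $\n{x^0}\le2$, $y^0=0$, and small $\tau=\sigma$. In the notation used there, take $\delta=1/4$, $\mu=1/2$, $R_K=\delta_x=\delta_y=1$, $r_y=6$, and $\rho_x=\rho_y=7$.

Fix such a $\tau$. The iteration is gradient descent for $f$. As $s\to0$, uniformly in $\phi$,
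\begin{align*}
s^+&=s-\tau s^2(1-\cos\phi)-6\tau s^5+O(s^6),\qquad\theta^+=\theta-\tau s^3g'(\phi)+O(s^4),\\
\phi^+&=\phi+\log\bigl(1-\tau s(1-\cos\phi)\bigr)-\tau s^3g'(\phi)+O(s^4).
\end{align*}
Let $0<s\le s_0$ with $s_0$ small, and let $0\le\phi\le\pi$. Then $0<s^+\le s-\tau s^5$. From $1-\cos\phi\le\phi$ and $-g'(\phi)\ge\frac1{10}-\phi$ we get
\[
\phi^+\ge(1-2\tau s-\tau s^3)\phi+\tfrac1{10}\tau s^3-O(s^4)\ge0.
\]
If $\phi\le\pi/2$, then $\phi^+\le\pi/2+O(s^3)\le\pi$. Otherwise $\phi^+\le\phi-\tau s+O(s^3)\le\pi$. The region is thus invariant. Along any orbit in it, $s\to0$, and $\theta=\phi-\log s$ tends to infinity with vanishing increments. Every point of the unit circle is a limit point of $(x^i)$.
\end{example}

The gap in \cite{CMV} is that its version of Opial's lemma asks for monotonicity of the distance to only one solution. Step 3 in the proof of Theorem~\ref{thm:main} uses the energy at both limit points.

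\section{Conclusion}

An energy that contains the coupling term gives a convergence theory for GPDPS under first-order conditions, on neighborhoods of any size. It includes global convergence for convex--concave couplings and, for smoother couplings, local convergence up to the stability threshold. We do not claim that the coefficients of $L_x$, $\ell$, and $L_y$ in (A) are optimal. In particular, we leave open whether the necessary condition \eqref{eq:introlocal} suffices for \emph{global} convergence with every convex--concave coupling.

\appendix

\section{Comparison with the three-point condition}\label{app:three}

In \cite[Assumption 3.2]{CMV}, the derivatives $K_{xy}=K_{yx}^*$ are assumed to exist. The three-point condition asks for $\theta_x,\theta_y>0$, $\lambda_x,\lambda_y\ge0$, and $\xi_x,\xi_y\in\R$ such that, for all $u,u'$ in a neighborhood of $\hat u$,
\begin{multline}\label{eq:three-x}
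\ip{K_x(x',\hat y)-K_x(\hat u)}{x-\hat x}+\xi_x\n{x-\hat x}^2\\
\ge\theta_x\n{K_y(\hat x,y)-K_y(u)-K_{yx}(u)(\hat x-x)}-\tfrac{\lambda_x}2\n{x-x'}^2,
\end{multline}
\begin{multline}\label{eq:three-y}
\ip{K_y(u)-K_y(x,y')+K_y(\hat u)-K_y(\hat x,y)}{y-\hat y}+\xi_y\n{y-\hat y}^2\\
\ge\theta_y\n{K_x(x',\hat y)-K_x(u')-K_{xy}(u')(\hat y-y')}-\tfrac{\lambda_y}2\n{y-y'}^2.
\end{multline}
The convergence theorems there require $\xi_x\le\gG$ and $\xi_y\le\gF$. They also let the primal and dual Lipschitz factors depend on the other variable. We take these factors to be bounded, which is automatic near $\hat u$ if $K\in C^2$.

\begin{proposition}\label{prop:three}
Let \eqref{eq:three-x} and \eqref{eq:three-y} hold on $\U_\rho$, with $\rho\le\min\{\theta_x,\theta_y\}$. Then on $\U_\rho$,
\[
S(u;\hat u)\ge(\gG-\xi_x)\n{x-\hat x}^2,\qquad T(u;\hat u)\ge(\gF-\xi_y)\n{y-\hat y}^2.
\]
\end{proposition}

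\begin{proof}
Let $S_0(u):=S(u;\hat u)-(\gG-\xi_x)\n{x-\hat x}^2$. Then
\[
\nabla_yS_0(u)=K_y(\hat x,y)-K_y(u)-K_{yx}(u)(\hat x-x),
\]
so \eqref{eq:three-x} with $x'=x$ reads $S_0(x,\hat y)\ge\theta_x\n{\nabla_yS_0(x,y)}$. By the mean value theorem,
\[
S_0(x,y)\ge\bigl(1-\theta_x^{-1}\n{y-\hat y}\bigr)S_0(x,\hat y)\ge0.
\]
For $T_0(u):=T(u;\hat u)-(\gF-\xi_y)\n{y-\hat y}^2$, inequality \eqref{eq:three-y} with $y'=y$ reads $T_0(\hat x,y)\ge\theta_y\n{\nabla_xT_0(x',y)}$. The same argument applies.
\end{proof}

The step lengths of \cite[Theorem 6.1]{CMV} satisfy $\tau\lambda_x<\mu$ and $\sigma^{-1}\ge\lambda_y+R_K^2\tau/(1-\mu)$, with $\mu\in(0,1)$ and a positive $R_K\ge\n A$. Hence $(\tau^{-1}-\lambda_x)(\sigma^{-1}-\lambda_y)>\n A^2$. The next result shows that (B) allows more.

\begin{proposition}
Let $K$ have a Lipschitz second derivative near $\hat u$, and let the three-point condition hold with $\xi_x\le\gG$ and $\xi_y\le\gF$. Suppose that $\tilde G:=G-\frac{\gG}2\n\cdot^2$ and $\tilde F^*:=F^*-\frac{\gF}2\n\cdot^2$ are convex, as is always the case for $\gG=\gF=0$. If
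\[
\tau\lambda_x<1\quad\text{and}\quad(\tau^{-1}-\lambda_x)(\sigma^{-1}-\lambda_y)>\tfrac34\n A^2,
\]
then the iterates are those of Algorithm~\ref{alg} for $(\tilde G,\tilde K,\tilde F^*)$, with step lengths that satisfy \textup{(B)}.
\end{proposition}

\begin{proof}
By \eqref{eq:incl}, the iterates agree if the new inverse step lengths are $\tau^{-1}+\gG$ and $\sigma^{-1}+\gF$. Expand \eqref{eq:three-x} to second order at $\hat x$, first with $x'=x$ and then with $x'=2\hat x-x$. This gives $-\gG\le J_x\le\gG+2\lambda_x$. In the same way, \eqref{eq:three-y} with $x=\hat x$ gives $-\gF\le J_y\le\gF+2\lambda_y$. Take $\Lambda_x:=J_x+\gG$ and $\Lambda_y:=J_y+\gF$. The diagonal blocks of $M$ for the new data are then at least $2(\tau^{-1}-\lambda_x)$ and $2(\sigma^{-1}-\lambda_y)$, which gives \eqref{eq:M}.
\end{proof}

The new data have the same $H$, and with growth constants zero they have the same $S$ and $T$. So Theorem~\ref{thm:main} applies to them.

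\section{Verification of the conditions for the Potts model}\label{app:potts}

For \eqref{eq:potts},
\[
K_x(u)=2D_h^T\bigl[(1-z_jy_j)y_j\bigr]_j,\qquad K_y(u)=\bigl[2(1-z_jy_j)z_j\bigr]_j.
\]
Let $\hat u$ be critical and $\hat z:=D_h\hat x$. For each $j$, either $\hat z_j=0$ or $\hat z_j\hat y_j=1$.

Suppose that $\hat z_j=0$ for an index $j$ whose row in $D_h$ is non-zero, and let $e_j$ be the $j$th unit vector. Since $F^*=0$, the theorems of \cite{CMV} need $\xi_y\le0$. For $y=y'=\hat y+te_j$, inequality \eqref{eq:three-y} becomes
\[
\xi_yt^2\ge2\theta_yt^2\,|[D_hx']_j|\,\n{D_h^Te_j}.
\]
This fails for $x'$ arbitrarily close to $\hat x$. Our results nevertheless apply.

\begin{corollary}
Let $\hat u$ be a critical point for \eqref{eq:potts} with $2\alpha\n{\diag(\hat y)D_h}^2<1$, and let
\[
\sigma^{-1}>\max_j\hat z_j^2+3\tau\n{D_h}^2.
\]
If $u^0$ is close enough to $\hat u$, then Algorithm~\ref{alg} converges at a linear rate to a critical point with primal component $\hat x$.
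\end{corollary}

\begin{proof}
We have $K_{xx}=-2D_h^T\diag(y)^2D_h$ and $K_{yy}=-2\diag(z)^2$. With $\gG=1/\alpha$ and $\gF=0$, the problem is therefore convex--concave on $\U_\rho$ for small $\rho$, and Lemma~\ref{lem:cc} applies. The diagonal factor in $A=\diag(2-4\hat z_j\hat y_j)D_h$ has entries $\pm2$, so $\n A=2\n{D_h}$. Thus (B) holds with $\Lambda_x=0$ and $\Lambda_y=2\max_j\hat z_j^2$.

It remains to verify \eqref{eq:eb}. Here $H$ is single-valued and smooth. If $H'(\hat u)(\xi,\eta)=0$, pairing with $(\xi,\eta)$ gives
\[
\n\xi_{1/\alpha+J_x}^2+2\sum_j\hat z_j^2\eta_j^2=0.
\]
Hence $\xi=0$, and $\eta_j=0$ whenever $\hat z_j\ne0$. The first component of the equation then gives $D_h^T\eta=0$. By the formulas for $K_x$ and $K_y$, the point $(\hat x,\hat y+\eta)$ is critical. So the affine space $\mathcal A:=\hat u+\ker H'(\hat u)$ consists of critical points with primal component $\hat x$.

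For $u$ near $\hat u$, let $\tilde u$ be its orthogonal projection onto $\mathcal A$. Then $\tilde u\in\Z$, and $u-\tilde u$ is orthogonal to $\ker H'(\hat u)$. If $\mu$ is the least positive singular value of $H'(\hat u)$, then
\[
\n{H(u)}=\n{H(u)-H(\tilde u)}\ge\bigl(\mu-O(\n{u-\hat u})\bigr)\n{u-\tilde u}.
\]
By Lemma~\ref{lem:stay}, this gives \eqref{eq:eb} when $u^0$ is close to $\hat u$. Theorem~\ref{thm:lin} yields the rate, and the last inequality shows that the limit lies in $\mathcal A$.
\end{proof}

For instance, the hypothesis on $\hat u$ holds if all non-zero jumps of $f$ exceed $\sqrt{2\alpha}\n{D_h}$ in absolute value. In that case take $\hat x=f$, with $\hat y_j=1/\hat z_j$ on the jumps and $\hat y_j=0$ elsewhere.

\end{document}
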